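# Stiffness Scaling in Dual-Primal Isogeometric Tearing and Interconnecting Solvers: Sharp Bounds at Fixed Smoothness, Exponential Growth at Maximal Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stiffness scaling takes the interface weights of the IETI-DP and BDDC methods from the diagonals of the local stiffness matrices. A polylogarithmic condition number bound is known for a modified version with constant weights, and experiments have suggested that the unmodified version deteriorates linearly in the spline degree $p$. We analyse the unmodified scaling for diffusion problems with patchwise constant coefficients on conforming analytic multipatch domains. The meshes are uniform and sufficiently fine, and the primal variables are vertex values and edge and face averages.

For $C^r$ splines with fixed $r\ge1$ and $p\ge2r+4$, the condition number is $O(p^{2r}+H/h)$ in two dimensions and $O(p^{4r+1}+H/h)$ in three. Both bounds are attained as soon as one interface satisfies an explicit non-degeneracy condition, which holds for two boxes of different thickness. For maximally smooth splines we prove the bound $C^p(1+\log(H/h))^2$. Under a similar condition, and for $H/h\ge C_0p$, the growth in $p$ is indeed exponential. This follows from a rigidity theorem for all diagonal scalings: for these splines and meshes, a subexponential condition number forces a block of weights near each end of an interface to agree up to an exponentially small error.

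## 1 Introduction

Isogeometric analysis (IgA) [7] discretizes partial differential equations with the spline spaces that describe the geometry. Since realistic domains consist of many patches, substructuring is a natural solution strategy. The standard methods are the dual-primal isogeometric tearing and interconnecting (IETI-DP) method [9] and its primal counterpart BDDC [1]. Both need a *scaling*, that is, a rule for weighting the values which neighbouring patches assign to an interface coefficient. *Stiffness scaling* [12] makes the weights proportional to the diagonal entries of the local stiffness matrices. It is attractive because it needs no knowledge of the coefficient or the geometry.

Its theory has remained incomplete. For subdivisions of one planar patch, Beirão da Veiga, Cho, Pavarino and Scacchi [1] proved a bound of order $(1+\log(H/h))H/h$. Hofer and Langer [5] obtained $(1+\log(H/h))^2$ on planar multipatch domains with $C^0$ interfaces, but their proof replaces the weights by one representative value. The constants in both results depend on $p$ in an unspecified way. For the unmodified weights, the experiments in [5] use $C^1$ splines with $p\le10$ and suggest linear growth in $p$; see also [6]. The degree-explicit bound $Cp(1+\log p+\log(H/h))^2$ of Schneckenleitner and Takacs [13] concerns multiplicity scaling. For low-order finite elements it is known that irregular meshes and ragged interfaces can make stiffness weights oscillate and slow down convergence [8,11]. Deluxe scaling [2] avoids diagonal weights altogether.

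This paper determines how the unmodified scaling behaves under the two usual ways of raising the degree. We assume analytic patches and uniform, sufficiently fine meshes. The lower bounds for stiffness scaling need one interface whose two sides are not in balance (Definition 1).

* For fixed smoothness $r\ge1$ and $p\ge2r+4$, the condition number is of exact order $p^{2r}+H/h$ in 2D and $p^{4r+1}+H/h$ in 3D (Theorem 1). So it is not polylogarithmic in $H/h$. For $C^1$ splines it grows like $p^2$, respectively $p^5$, and not linearly.
* For maximal smoothness, the polylogarithmic bound in $H/h$ does hold for the unmodified weights, in 2D and 3D. However, the condition number grows exponentially in $p$ once $H/h\ge C_0p$ (Theorem 3).
* The exponential growth is not specific to stiffness weights. It occurs for every diagonal scaling whose weights are not exponentially close to constant on a certain block of indices (Theorem 2).

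The proofs view a scaling as an operator that multiplies B-spline coefficients by a sequence. At fixed smoothness this operator is essentially a holomorphic function of a first-order differential operator, which we control by the Crouzeix–Palencia theorem [4]. At maximal smoothness we exploit an almost linear dependence between the uniform B-splines and the first boundary B-spline.

Our model problem is
$$-\operatorname{div}(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$
in a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, where $\alpha$ equals a constant $\alpha^{(k)}>0$ on the $k$-th patch.

Section 2 fixes the discretization. Section 3 describes the method and states the theorems, which are proved in Sections 4 and 5. Section 6 gives examples, and Section 7 concludes.

## 2 Some preliminaries on isogeometric analysis

### 2.1 B-splines

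We scale the parameter interval to $[0,n]$, so that elements have unit length and $n$ plays the role of $H/h$. We use splines of degree $p$ that are $C^r$ at $1,\dots,n-1$, with the B-spline basis $N_i$ of the open knot vector. The $N_i$ form a non-negative partition of unity and are locally linearly independent. If $t_1,\dots,t_p$ are the inner knots of $N_i$, the coefficient of $N_i$ in a spline $u$ is [3]
$$c_i=\sum_{k=0}^p\frac{(p-k)!}{p!}\,\mathrm{sym}_k(t_1-x,\dots,t_p-x)\,u^{(k)}(x). \tag{2}$$
Here $\mathrm{sym}_k$ is the elementary symmetric polynomial, $x$ is arbitrary, and $u$ stands for its polynomial piece on any element in the support of $N_i$. For a sequence $\mu=(\mu_i)$ we write
$$\mu\bullet u=\sum_i\mu_ic_iN_i,$$
and likewise for tensor-product splines.

Norms without a subscript are $L^2$ norms. The first B-spline is $\eta(y)=(1-y)_+^p$, with $\|\eta\|^2=1/(2p+1)$ and $\|\eta'\|^2=p^2/(2p-1)$. Put $\varphi(x)=x(1-x)$. Polynomials $v$ of degree at most $p$ on $[0,1]$, also with values in a Hilbert space, satisfy the classical inequalities (see, e.g., [14])
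$$\|v\|_\infty\le Cp\|v\|,\qquad\|v'\|\le Cp^2\|v\|,\qquad\int\varphi^{\gamma+1}|v'|^2\le p(p+1)\int\varphi^\gamma|v|^2\quad(\gamma=0,-\tfrac12). \tag{3}$$

### 2.2 Multipatch geometries

The patches are $\Omega^{(k)}=G^{(k)}((0,1)^d)$, with diameters $H_k$.

**Assumption 1.** Two closed patches meet, if at all, in a common vertex, edge or face, on which their parametrizations agree up to a symmetry of the cube. At most $C_G$ patches share a vertex. Each $G^{(k)}$ extends holomorphically to the $1/C_G$-neighbourhood of $[0,1]^d$ in $\mathbb C^d$, where $\|\nabla G^{(k)}\|\le C_GH_k$ and $\|(\nabla G^{(k)})^{-1}\|\le C_G/H_k$.

Regular polynomial and rational Bézier patches are admissible. Every patch carries the tensor product of the spaces of Section 2.1 on $Q=(0,n)^d$. Up to a factor common to all patches, the energy of a function $U$ on patch $k$ is
$$\int_QA^{(k)}(x/n)\nabla U\cdot\nabla U\,dx,\qquad A^{(k)}=\alpha^{(k)}|\det\nabla G^{(k)}|\,(\nabla G^{(k)})^{-1}(\nabla G^{(k)})^{-T}.$$
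It is equivalent to $\alpha_k|U|_1^2$, where $\alpha_k=\alpha^{(k)}H_k^{d-2}$ and $|U|_1=\|\nabla U\|_{L^2(Q)}$.

Let $E$ be a shared edge or face of dimension $q$. In all adjacent patches we use coordinates $(x,y)\in(0,n)^q\times(0,n)^{d-q}$ with $E=\{y=0\}$ and a common $x$. If $q=d-1$, we call $E$ an *interface* and write $\Gamma$.

Constants never depend on $p$ or $n$. In upper bounds they depend only on $C_G$ and, in Theorem 1, on $r$. In lower bounds, the constants and the thresholds for $n$ may also depend on the two patches at the chosen interface and on their diffusion coefficients.

## 3 The IETI-DP method and its condition number

### 3.1 Primal constraints and preconditioning

Let $W$ be the product of the patchwise trace spaces, with zero values on $\partial\Omega$, and let $\widehat W$ be its continuous subspace. The Schur complement seminorm $|w|_S^2$ is the least energy of a patchwise spline with traces $w$. The primal variables are the vertex values and the averages over all edges and, for $d=3$, all faces. They are continuous in the subspace $\widetilde W$. In the coordinates $x$, these averages have a weight with bounded ratio of maximum to minimum. Hence
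$$\|u\|_{L^2(E)}\le C\inf_{t\in\mathbb R}\|u-t\|_{L^2(E)}\quad\text{if the average of $u$ over $E$ vanishes.} \tag{4}$$

A *diagonal scaling* consists of weights $\delta_i^{(k)}\in[0,1]$ that sum to one over the patches sharing the coefficient $i$. *Stiffness scaling* is the choice
$$\delta_i^{(k)}=K_{ii}^{(k)}\Big/\sum_lK_{ii}^{(l)},$$
where $K^{(k)}$ is the local stiffness matrix. With the jump operator $B$ and its scaled version $B_D$, the operator $P_D=B_D^TB$ is
$$(P_Dw)_i^{(k)}=\sum_l\delta_i^{(l)}\big(w_i^{(k)}-w_i^{(l)}\big).$$

IETI-DP applies the preconditioner $M_{sD}^{-1}=B_DSB_D^T$ to $F=\widetilde B\widetilde S^{-1}\widetilde B^T$, where the tilde denotes restriction to $\widetilde W$ [5]. Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the condition number of $M_{sD}^{-1}F$ modulo $\ker\widetilde B^T$. For $w\in\widetilde W$ we have $\langle F^{-1}Bw,Bw\rangle=\operatorname{dist}_S(w,\widehat W)^2$ and $BP_Dw=Bw$. This gives the standard relations [10,11]
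$$\lambda_{\max}=\sup_{w\in\widetilde W}\frac{|P_Dw|_S^2}{|w|_S^2},\qquad 1\le\lambda_{\min}\le\frac{|P_Dw|_S^2}{\operatorname{dist}_S(w,\widehat W)^2}\quad(w\in\widetilde W\setminus\widehat W). \tag{5}$$

BDDC has the same eigenvalues, except possibly the eigenvalue one [10]. We prove all upper bounds for $\lambda_{\max}$, so our results hold for BDDC too. The lower bounds persist if primal variables are dropped and $\widetilde S$ stays definite, because our test functions remain admissible.

For patches sharing $E$, put $\theta_l=\alpha_l/\sum_m\alpha_m$. All upper bounds go through the following reduction.

**Lemma 1.** Suppose that for every shared $E$, every adjacent patch $l$, and every spline $U$ on $Q$ with $|U|_1=1$ whose primal variables on $\overline E$ vanish, the following holds. There is a spline $V$ with $|V|_1^2\le\mathcal K$ whose coefficients on $\partial Q$ equal $\delta_i^{(l)}c_i(U)/\theta_l$ in the interior of $E$ and vanish elsewhere. Then $\lambda_{\max}\le C\mathcal K$.

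*Proof.* Let $U^{(k)}$ be the minimal extensions of $w\in\widetilde W$. Split $(P_Dw)^{(k)}$ into its boundedly many contributions from pairs $(E,l)$. Apply the hypothesis to $U=U^{(k)}-U^{(l)}$, and use $\alpha_k\theta_l^2\le\min(\alpha_k,\alpha_l)$. ∎

### 3.2 The stiffness weights

**Lemma 2.** Let $N_i$ be a tensor-product B-spline on $E$ that vanishes on $\partial E$. Up to a factor depending only on $p$, $d$ and $q$,
$$K_{ii}^{(k)}=\alpha_k\int_E\Big(a_0N_i^2+p^{-2}\sum_{\nu=1}^qa_\nu(\partial_\nu N_i)^2\Big)dx. \tag{6}$$
The functions $a_\nu=a_\nu^{(k)}$ do not depend on $i$. They are holomorphic and bounded by $C$ within distance $cn$ of $E$, and $a_\nu\ge c$ on $E$ for $n\ge n_0$. On an interface,
$$a_0=\frac{A^{(k)}_{dd}(x/n,0)}{\alpha_k}+O(1/n),\qquad a_\nu=\frac{2p-1}{2p+1}\,\frac{A^{(k)}_{\nu\nu}(x/n,0)}{\alpha_k}+O(1/n). \tag{7}$$

*Proof.* The basis function is $N_i(x)\prod_\nu\eta(y_\nu)$. In each off-diagonal term of the energy that contains a tangential derivative, write $2N_i\partial_\nu N_i=\partial_\nu(N_i^2)$ and integrate by parts. If both derivatives are tangential, do so in both variables. Then integrate over $y$ and divide by $\|\nabla_y\prod\eta\|^2$. This gives (6), and the terms just treated contribute $O(1/n)$ to $a_0$.

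Freezing $A=A^{(k)}$ at $y=0$ gives (7). For an edge in 3D it gives, up to $O(\alpha_k/n)$,
$$\alpha_ka_1=\tfrac{2p-1}{2(2p+1)}A_{11},\qquad\alpha_ka_0=\tfrac12(A_{22}+A_{33})+\big(1-\tfrac1{4p^2}\big)A_{23}.$$
Both are at least $c\alpha_k$ by ellipticity. ∎

Let $\Gamma$ separate the patches $k$ and $l$. For $x\in[0,1]^{d-1}$ and $s\in[0,\infty)^{d-1}$ set
$$\Phi(x,s)=\frac{\rho^{(l)}}{\rho^{(k)}+\rho^{(l)}},\qquad\rho^{(m)}=A^{(m)}_{dd}(x,0)+\sum_{\nu<d}s_\nu A^{(m)}_{\nu\nu}(x,0).$$

**Definition 1.** The interface is *unbalanced at $x$* if $\Phi(x,\cdot)$ is not constant, that is, if the diagonals of $A^{(k)}(x,0)$ and $A^{(l)}(x,0)$ are not proportional. With $s_\pm=1/(2r\pm1)$, it is *$r$-unbalanced at $x$* if the following number is not zero:
$$\Theta_r(x)=\begin{cases}\Phi(x,s_+)-\Phi(x,s_-),&d=2,\\ \Phi(x,s_+,s_+)-\Phi(x,s_+,s_-)-\Phi(x,s_-,s_+)+\Phi(x,s_-,s_-),&d=3.\end{cases}$$

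For $d=2$, both conditions just say that $|\partial_yG^{(k)}|\ne|\partial_yG^{(l)}|$ at that point. For $d=3$ the second condition implies the first. See Section 6 for an example.

### 3.3 Condition number estimates

Assumption 1 is in force throughout.

**Theorem 1 (fixed smoothness).** Fix $r\ge1$. Let $\gamma=2r$ for $d=2$ and $\gamma=4r+1$ for $d=3$. For stiffness scaling, $p\ge2r+4$ and $n\ge n_0$,
$$\kappa\le C\,(p^\gamma+n).$$
If some interface is unbalanced at some point, then $\kappa\ge cn$. If some interface is $r$-unbalanced at some point, then
$$\kappa\ge c\,(p^\gamma+n).$$

Now let $r=p-1$. We renumber the B-splines in the variable $x_1$ of an interface $\Gamma$. The index $j\ge0$ refers to the knots $j,\dots,j+p+1$, and $j=-1$ to the knots $0,0,1,\dots,p$. For $d=3$ we also fix a B-spline $N(x_2)$ that vanishes at $0$ and $n$. Let $\delta_j$ denote the weights $\delta^{(l)}$ along this row.

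**Theorem 2 (rigidity).** There is an absolute constant $c_0>0$ such that, for $r=p-1\ge1$ and $n\ge4p$, every diagonal scaling satisfies
$$\kappa\ge c\,e^{c_0p}\max_{0\le j\le c_0p}|\delta_j-\delta_{-1}|^2.$$
The constant $c$ does not depend on the scaling or on the row.

**Theorem 3 (maximal smoothness).** For $r=p-1\ge1$ and stiffness scaling,
$$\kappa\le C^p(1+\log n)^2.$$
If some interface is unbalanced at one of its corners, there is a constant $C_0$ such that $\kappa\ge c\,e^{c_0p/2}$ for all $n\ge C_0p$.

## 4 Analysis for fixed smoothness

### 4.1 General results

Let $p\ge2r+4$, and let $b_i(x)=\binom pix^i(1-x)^{p-i}$ be the Bernstein polynomials of an element shifted to $[0,1]$. There are two kinds of B-splines. On each element, the $b_i$ with $r<i<p-r$ are B-splines. In addition, $r+1$ *knot functions* belong to each knot $j$. On $[j,j+1]$ these are non-negative combinations of $b_0,\dots,b_r$, and symmetrically on $[j-1,j]$. For fixed $i$ we have $\|b_i\|^2\sim1/p$ and $\|b_i'\|^2\sim p$.

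We use three Hilbert norms, on an element or on $(0,n)$:
$$\|u\|_X^2=\|u\|^2+p^{2r-2}\|u'\|^2,\qquad\|u\|_{X'}^2=\|u\|^2+p^{2r-3}\|u'\|^2,\qquad\|u\|_Y^2=\|u\|^2+p^{-2}\|u'\|^2.$$
At most $r$ inner knots of a knot function at $j$ differ from $j$. So (2) and (3) bound its coefficient by
$$|c_i|\le|u(j)|+C\sum_{k=1}^rp^{-k}|u^{(k)}(j)|\le C\|u\|_X, \tag{8}$$
where the norm is taken over either adjacent element.

The operator
$$Tv=pxv+\varphi v'$$
acts on the polynomials $\mathbb P_p$, and $Tb_i=ib_i$. Thus $g(T)$ multiplies the $i$-th Bernstein coefficient by $g(i)$. On the invariant subspace $\mathbb P_p^0$ of polynomials that vanish at $0$ and $1$, let
$$\|v\|_\varpi^2=\int_0^1|v|^2\varpi,\qquad\varpi=\varphi^{-2}\big(1+(p\varphi)^{-1/2}\big).$$
Finally, let $\mathcal R=\{z\in\mathbb C:\ \tfrac58\le\operatorname{Re}z\le p-\tfrac58,\ |\operatorname{Im}z|\le2p\}$.

**Lemma 3.**

(a) On $\mathbb P_p$, the $L^2$ and $H^1$ operator norms of $T/p$ are bounded by an absolute constant $R\ge3$.

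(b) If $g$ is matrix-valued and holomorphic near $\mathcal R$, then $\|g(T)v\|_\varpi\le(1+\sqrt2)\max_{\mathcal R}\|g\|\,\|v\|_\varpi$ for vector-valued $v\in\mathbb P_p^0$.

(c) For $v\in\mathbb P_p^0$ we have $p\|v\|_Y\le C\|Tv\|_\varpi$ and $p\|v\|_Y\le C\|(p-T)v\|_\varpi$.

*Proof.* (a) Apply the last inequality in (3) to $v$ and to $v'$.

(b) Write $v=\varphi t$. Then $Tv=\varphi(pxt+\varphi't+\varphi t')$, and (3) with both values of $\gamma$ gives $\|Tv\|_\varpi\le2p\|v\|_\varpi$. Integration by parts gives $\operatorname{Re}\langle Tv,v\rangle_\varpi=\int\chi|v|^2\varpi$ with
$$\chi(x)=px+(1-2x)\Big(\frac12+\frac1{4(1+\sqrt{p\varphi})}\Big).$$
For $x\le\frac12$,
$$\chi\ge\frac12+\Big(p-\frac32\Big)x+\frac1{4(1+\sqrt{px})}\ge\frac58,$$
as one sees by distinguishing $px\le1$ and $px\ge1$. For $x\ge\frac12$ we have $\chi\ge\frac p2-\frac34\ge\frac58$. Since $\chi(1-x)=p-\chi(x)$, the numerical range of $T$ lies in $\mathcal R$. By [4], $\|g(T)\|$ is at most $1+\sqrt2$ times the maximum of $\|g\|$ on the numerical range, also for matrix-valued $g$.

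(c) Integration by parts gives
$$\|Tv/\varphi\|^2=\Big\|\frac{pv}{1-x}+v'\Big\|^2=(p^2-p)\Big\|\frac v{1-x}\Big\|^2+\|v'\|^2.$$
The reflection $x\mapsto1-x$ turns $T$ into $p-T$. ∎

We now extend the index set of the B-splines into the complex plane. Let $Z$ be the disjoint union of the set of knot functions and of one copy of $\mathcal R$ for each element. The B-spline $b_i$ of an element is identified with the point $i$ of its rectangle. Define
$$\tau(z)=j,\quad\epsilon(z)=1\quad\text{for a knot function $z$ at $j$},$$
$$\tau(z)=j+\frac zp,\quad\epsilon(z)=\Big|\frac1z+\frac1{p-z}\Big|\quad\text{on the rectangle of }[j,j+1].$$
On a rectangle, $c/p\le\epsilon(z)\le C$ and $|z|^{-1}+|p-z|^{-1}\le C\epsilon(z)$.

Let $\mathcal U\subset\mathbb C$ be the closed $2R$-neighbourhood of $[0,n]$. A multiplier $\mu$ on $Z$ is called

* *slow* if $\mu=f\circ\tau$, where $f$ is holomorphic near $\mathcal U$ and $\|f\|\le1$ on $\mathcal U$;
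* *local* if it is holomorphic near each rectangle and $\|\mu(z)\|\le\epsilon(z)$.

Its values may be operators between finite-dimensional Hilbert spaces.

**Lemma 4.** Slow multipliers satisfy $\|\mu\bullet u\|_{H^1}\le C\|u\|_X$. Local multipliers satisfy $\sqrt p\,\|\mu\bullet u\|_Y\le C\|u\|_X$. Both satisfy $\|\mu\bullet u\|_Y\le C\|u\|_{X'}$.

*Proof.* We argue on one element $[j,j+1]$, shifted to $[0,1]$.

Let $\mu$ be slow. By Lemma 3(a) and Taylor expansion at $j$, the operator $f(j+T/p)$ has norm at most $2$ in $L^2$ and in $H^1$. The difference $\mu\bullet u-f(j+T/p)u$ involves only the $b_i$ with $i\le r$ or $i\ge p-r$. By (8), its coefficients are at most $Cp^{-1}\|u\|_X$. Hence
$$\|\mu\bullet u\|\le C(\|u\|+p^{-3/2}\|u\|_X),\qquad\|\mu\bullet u\|_{H^1}\le C(\|u\|_{H^1}+p^{-1/2}\|u\|_X),$$
which gives both claims for slow multipliers.

Let $\mu$ be local. Write $u=u_0+u_1$, where $u_0$ collects the knot functions. By (8), $\sqrt p\,\|\mu\bullet u_0\|_Y\le C\|u\|_X$. Next, $\mu(z)=g(z)(z^{-1}+(p-z)^{-1})$ with $\|g\|\le1$, and $u_1\in\mathbb P_p^0$. Lemma 3(b,c) therefore gives
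$$p\|\mu\bullet u_1\|_Y\le C\|u_1\|_\varpi.$$
It remains to show $\|u_1\|_\varpi^2\le Cp\|u\|_X^2$. By symmetry we consider only $[0,\frac12]$, where we write $u_1=(u-u(0))-(u_0-u(0))$.

The polynomial $t=(u-u(0))/x$ satisfies $\|t\|\le2\|u'\|$ by Hardy's inequality. Splitting at $x=p^{-2}$ and using (3) gives $\int|t|^2x^{-1/2}\le Cp\|t\|^2$. So the first term contributes at most $C\sqrt p\,\|u'\|^2$. By (8), $|u_0-u(0)|\le C\|u\|_X\min(1,px)$, so the second contributes at most $Cp\|u\|_X^2$.

The last claim follows from $p^{-1/2}\|u\|_X\le\|u\|_{X'}$. ∎

Lemma 4 tensorizes. Suppose that $\mu(z_1,z_2)$ is of a given type in each variable, with the product of the two bounds. Then $z_1\mapsto\mu(z_1,\cdot)\bullet$ is an operator-valued multiplier, to which the lemma applies again.

**Lemma 5.** Let $n\ge n_0$. On every shared $E$, the stiffness weights $\delta^{(l)}/\theta_l$ extend to a bounded function on $Z^q$. This function is a sum of $2^q$ terms, each of which is, up to a factor $C$, slow or local in each variable. On an interface,
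$$\delta^{(l)}(z)=\Phi\Big(\frac xn,\ \frac{2p-1}{2p+1}\big(\sigma(z_\nu)\big)_\nu\Big)+O(1/n) \tag{9}$$
whenever the $\sigma(z_\nu)$ are real and $x\in\Gamma$ is within bounded distance of $\tau(z)$. Here $\sigma=p^{-2}\|N'\|^2/\|N\|^2$ for a knot function $N$, and on the rectangles
$$\sigma(z)=\frac{2p+1}{2p}\Big(\frac1{2z-1}+\frac1{2(p-z)-1}\Big). \tag{10}$$

*Proof.* For a B-spline $N$ put $\Lambda^0f=\int fN^2/\int N^2$ and $\Lambda^1f=p^{-2}\int fN'^2/\int N^2$. We extend these functionals to $Z^+=Z\sqcup\mathcal U$. For $z\in\mathcal U$, let $\Lambda_z^0f=f(z)$ and $\Lambda_z^1=0$.

On the rectangle of $[0,1]$, write $z^*=p-z$. For $f=\sum f_kx^k$ let $I_{a,b}f=\sum_kf_k(a)_k/(a+b)_k$, where $(a)_k$ is the rising factorial. For $a,b>0$ this is the mean of $f$ under the beta distribution. Set
$$\Lambda_z^0f=I_{2z+1,2z^*+1}f,\qquad\Lambda_z^1f=\frac{I_{2z+1,2z^*+1}f''}{4p^2}+\frac{2p+1}{2p}\Big(\frac{I_{2z-1,2z^*+1}f}{2z-1}+\frac{I_{2z+1,2z^*-1}f}{2z^*-1}\Big).$$
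At integers $z=i$ these are the original functionals, because
$$b_i'^2=\tfrac14(b_i^2)''+\tfrac12\big(ix^{-2}+(p-i)(1-x)^{-2}\big)b_i^2.$$

Each factor $(a+m)/(a+b+m)$ that occurs has modulus at most $4$ and differs from $z/p$ by at most $C(m+1)/p$. Hence $|I_{a,b}f-f(z/p)|\le C/p$ if $|f|\le1$ on the disc of radius $10$. As functionals on bounded holomorphic functions on such discs, we obtain
$$\|\Lambda_z^0-\Lambda_{\tau(z)}^0\|+\|\Lambda_z^1\|\le C\epsilon(z). \tag{11}$$
For knot functions, (11) follows from their Bernstein representation. Also, $\sigma(z)=\Lambda_z^11$ has non-negative real part.

By (6), $K_{ii}^{(k)}/(\alpha_k\|N_i\|^2)$ extends to a function $\rho^{(k)}$ on $(Z^+)^q$. For $q=1$ it is $\Lambda^0a_0+\Lambda^1a_1$. For $q=2$ it is
$$(\Lambda^0\otimes\Lambda^0)a_0+(\Lambda^1\otimes\Lambda^0)a_1+(\Lambda^0\otimes\Lambda^1)a_2.$$
The $a_\nu$ vary by $O(1/n)$ on discs of bounded radius, so
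$$\rho^{(k)}(z)=a_0(x)+\sum_\nu a_\nu(x)\sigma(z_\nu)+O(1/n).$$
This proves (9), and it shows that $\operatorname{Re}\rho^{(k)}\ge c$ for $n\ge n_0$.

For $z_\nu\in Z$, let $\partial_\nu\mu$ be the difference between the values of $\mu$ at $z_\nu$ and at $\tau(z_\nu)$, divided by $\epsilon(z_\nu)$. By (11), the functions $\rho^{(k)}$, $\partial_\nu\rho^{(k)}$ and $\partial_1\partial_2\rho^{(k)}$ are bounded by $C$. The product and quotient rules for differences transfer these bounds to
$$\mu=\delta^{(l)}/\theta_l=\rho^{(l)}\Big/\sum_m\theta_m\rho^{(m)},$$
whose denominator has real part at least $c$. Writing $\mu=\mu\circ\tau+\epsilon\,\partial\mu$ in each variable gives the decomposition. ∎

### 4.2 Condition number estimate: upper bound

We verify the hypothesis of Lemma 1. Let $u=U|_E$ and $\mu=\delta^{(l)}/\theta_l$. The function $\eta_1(y)=(1-y)_+^{r+1}$ is a spline of bounded $H^1$ norm. If $E$ is an interface, then (4), the trace and Poincaré inequalities, and (3) give
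$$\|u\|^2\le Cn,\qquad\|\nabla u\|^2\le Cp^2,\qquad\|\partial_1\partial_2u\|^2\le Cp^6\quad(d=3). \tag{12}$$

*The case $d=2$.* Split $\mu\bullet u=v_s+v_\ell$ into its slow and local parts. Both vanish at the ends of $E$, because $u$ does. Take $V=v_s\eta_1+v_\ell\eta$. By Lemma 4 and (12),
$$|V|_1^2\le C\big(\|v_s\|_{H^1}^2+p\|v_\ell\|_Y^2\big)\le C\|u\|_X^2\le C(n+p^{2r}).$$

*Edges for $d=3$.* Let $\bar U$ be the mean of $U$ over $Q$. On a face $\Gamma'$ of $Q$ that contains $E$, we have $\|U-\bar U\|_{\Gamma'}^2\le Cn$, and the tangential gradient has squared norm at most $Cp^2$. The multiplicative trace inequality on $\Gamma'$, together with (4) and (3), yields
$$\|u\|_E^2\le Cp\sqrt n,\qquad\|u'\|_E^2\le Cp^4. \tag{13}$$
For $V=(\mu\bullet u)\,\eta(y_1)\eta(y_2)$, Lemma 4 gives
$$|V|_1^2\le C\|\mu\bullet u\|_Y^2\le C\|u\|_{X'}^2\le C(p\sqrt n+p^{2r+1})\le C(n+p^{4r+1}).$$

*Faces.* Let $u^\circ$ be $u$ with its coefficients on $\partial E$ set to zero. Since $u$ vanishes at the corners, $u-u^\circ$ is a sum of four products of an edge trace with $\eta$. By (12) and (13),
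$$\|u^\circ\|^2\le Cn,\qquad\|\nabla u^\circ\|^2\le C(p^2\sqrt n+p^3),\qquad\|\partial_1\partial_2u^\circ\|^2\le Cp^6.$$
Let $v_s$ be the part of $\mu\bullet u^\circ$ that is slow in both variables, and let $v_\ell$ be the sum of the other three parts. Both vanish on $\partial E$. For $V=v_s\eta_1+v_\ell\eta$, the tensorized Lemma 4 gives
$$\begin{aligned}|V|_1^2&\le C\big(\|v_s\|_{H^1\otimes Y}^2+\|v_s\|_{Y\otimes H^1}^2+p\|v_\ell\|_{Y\otimes Y}^2\big)\le C\big(\|u^\circ\|_{X\otimes X'}^2+\|u^\circ\|_{X'\otimes X}^2\big)\\&\le C\big(n+p^{2r-2}(p^2\sqrt n+p^3)+p^{4r-5}p^6\big)\le C(n+p^{4r+1}).\end{aligned}$$
This proves the upper bound of Theorem 1.

### 4.3 Condition number estimate: lower bounds

Our test functions live on patch $k$. Their trace $u$ on $\Gamma$ has zero average, and they vanish on the rest of the patch boundary. They therefore belong to $\widetilde W$, and $(P_Dw)^{(k)}=\delta^{(l)}\bullet u$ on $\Gamma$.

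We use the scaled trace and Poincaré inequality in the following form. If $V$ has the trace $g$ on the base of the cube $(0,1/p)^d$, then
$$\inf_{t\in\mathbb R}\|g(\cdot/p)-t\|_{L^2((0,1)^{d-1})}^2\le Cp^{d-2}|V|_{H^1((0,1/p)^d)}^2. \tag{14}$$
Note also that $b_i(t/p)\to t^ie^{-t}/i!$ locally uniformly as $p\to\infty$.

**Step 1: $\lambda_{\min}\le C$.** Take the B-spline $b_{r+1}^{\otimes(d-1)}$ on one element of $\Gamma$. Subtract a bounded multiple of its copy on another element to make the average vanish. Extension with $\eta$ shows that $|P_Dw|_S^2\le Cp^{2-d}$. For every function with the same jump, (14) applied to $U^{(k)}-U^{(l)}$ shows that the energy is at least $cp^{2-d}$. Now use (5).

Since $\kappa\ge1$, we may assume that $n$ is large in Step 2 and that $p$ is large in Step 3.

**Step 2: $\lambda_{\max}\ge cn$.** Choose $t_0$ such that
$$\phi(x)=(x_1-t_0)\prod_\nu\varphi(x_\nu)$$
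has zero average over the interface. Unbalancedness is an open condition, so it holds at an interior point $x_*$ with $\phi(x_*)\neq0$. The test function $\phi(x/n)(1-y/n)$ has energy at most $Cn^{d-2}$. By (2) and (9), on the element of $\Gamma$ with corner $nx$ near $nx_*$,
$$\delta^{(l)}\bullet u=\phi(x)\,g_{p,x}+O(1/n),\qquad g_{p,x}=\sum_i\Phi\Big(x,\frac{2p-1}{2p+1}\big(\sigma(i_\nu)\big)_\nu\Big)N_i.$$
The error is uniform on the element and in $p$.

For $d=2$, let $J_p(g)^2=\inf_a\int_0^1|g(t/p)-a|^2dt$. For $d=3$, take this expression in one variable, integrate it over the other variable on the element, and add the two possible choices. The seminorm $J_p$ is bounded by $C\|g\|_\infty$. By the planar case of (14), applied to slices if $d=3$, every extension of $g$ has energy at least $cJ_p(g)^2$ on the adjacent volume element. We claim that
$$\inf_{p\ge2r+4}J_p(g_{p,x_*})>0. \tag{15}$$

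Suppose that $J_p(g_{p,x_*})=0$ for some $p$. Then the polynomial $g_{p,x_*}$ is constant on the element, so all its B-spline coefficients there agree. By (10), $\sigma(r+1)>\sigma(r+2)$. Hence $\Phi(x_*,\cdot)$ is constant on an affinely spanning set. Being a quotient of affine functions, it is constant, which is a contradiction.

Now let $p\to\infty$. After renumbering the variables, $s\mapsto\Phi(x_*,s,0)$ is strictly monotone; for $d=2$ the last argument is absent. Along a subsequence, and for each fixed $x_2\in(0,1)$,
$$g_{p,x_*}(t/p,x_2)\to\sum_i\beta_i\frac{t^ie^{-t}}{i!},\qquad\beta_i=\Phi\Big(x_*,\frac1{2i-1},0\Big)\ \text{ for }i>r.$$
Here we used that $\sigma(i_2)\to0$ for $i_2\approx px_2$. The limit is not constant, because $\beta_{r+1}\ne\beta_{r+2}$. Fatou's lemma completes the proof of (15).

By continuity, the energy of $P_Dw$ is at least $c$ on each of $cn^{d-1}$ elements near $nx_*$. Thus $\lambda_{\max}\ge cn$.

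**Step 3: $\lambda_{\max}\ge cp^\gamma$.** Let $\Theta_r(x_*)\ne0$ at an interior point $x_*$. Shift a mesh vertex nearest to $nx_*$ to the origin.

*The test function.* Put $J=\lfloor p/(2r+4)\rfloor$. Define a polynomial $\psi$ on $[0,1]$ by means of the Jackson kernel:
$$\psi(x)=(1-x)^{r+1}\Big(\frac{\sin J\vartheta}{J\sin\vartheta}\Big)^{2r+4},\qquad x=\sin^2\vartheta.$$
It has degree at most $p-r$, and $\psi(0)=1$. Extend it by zero for $x>1$, and put $v(x)=(p^2x)^r\psi(|x|)$. Both $\psi$ and $v$ are $C^r$ splines, and
$$|\psi|\le C\min\big(1,(p^2x)^{-2}\big),\qquad|v|\le C(1-|x|)\min\big(p^2|x|,(p^2|x|)^{-2}\big).$$
So both have $L^2$ norm $O(1/p)$ and, by (3), derivatives of norm $O(p)$. On $[0,1]$ we also have $\|v\|_\varpi\le Cp^{5/4}$. The Bernstein coefficients of $v$ on $[0,1]$ vanish for $i<r$ and for $i\ge p-r$, and the $r$-th one is
$$\beta=p^{2r}\Big/\binom pr\ge p^r.$$

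The function $v^{\otimes(d-1)}(x)\psi(y)$ has energy at most $Cp^{4-2d}$. To make its average vanish, subtract a multiple of $(\varphi^{r+1})^{\otimes(d-1)}\eta_1$ placed on another element. The multiple is $O(p^{2-2d})$. It affects neither the energy bound nor $P_Dw$ on $[0,1]^{d-1}$.

*The knot function containing $b_r$.* Exactly one knot function $N_*$ at $0$ contains $b_r$ on $[0,1]$. The smoothness conditions give
$$N_*=2^{-r}(1+x)^p\ \text{ on }[-1,0],\qquad N_*=\sum_{i\le r}2^{i-r}b_i\ \text{ on }[0,1].$$
Thus $N_*(t/p)$ converges in $H^1(\mathbb R)$ to the solution of $N-N'=2t_+^re^{-t}/r!$. Its Fourier transform satisfies $|\hat N(\xi)|^2=4(1+\xi^2)^{-r-2}$, so
$$\sigma(N_*)\to\frac{\int\xi^2(1+\xi^2)^{-r-2}d\xi}{\int(1+\xi^2)^{-r-2}d\xi}=s_+.$$
In contrast, $\sigma(r)\to s_-$ by (10).

*The effect of the scaling.* For a bounded multiplier $\mu$ that is holomorphic near the rectangle of $[0,1]$, we have on this element
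$$\mu\bullet v=\mu(T)v+\beta\big(\mu(N_*)-\mu(r)\big)b_r+\text{a combination of }b_0,\dots,b_{r-1}.$$
The functions $1$ and $t^ie^{-t}$, $i\le r$, are linearly independent. Hence, for large $p$, there is a functional $\ell(g)=\int_0^1g(t/p)\omega_p(t)\,dt$ with $|\omega_p|\le C$ that annihilates $1,b_0,\dots,b_{r-1}$ and has $\ell(b_r)=1$. Since $\varpi\ge p^2$ on $(0,1/p)$, we have $|\ell(g)|\le Cp^{-1/2}\|g\|_\varpi$. Lemma 3(b) gives
$$\beta^{-1}\ell(\mu\bullet v)=\mu(N_*)-\mu(r)+O\big(p^{-1/4}\sup|\mu|\big).$$

Apply this to $\delta^{(l)}$ in each of the $d-1$ variables, and use (9):
$$\beta^{1-d}\,\ell^{\otimes(d-1)}\big(\delta^{(l)}\bullet v^{\otimes(d-1)}\big)=\Theta_r(x_*)+O(1/n)+o(1)\qquad(p\to\infty).$$
For $n\ge n_0$ and large $p$, inequality (14) yields $|P_Dw|_S^2\ge cp^{2-d}p^{2r(d-1)}$. Dividing by $Cp^{4-2d}$ gives
$$\lambda_{\max}\ge cp^{2r(d-1)+d-2}=cp^\gamma.$$
This completes the proof of Theorem 1. ∎

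## 5 Analysis for maximal smoothness

### 5.1 General results

Let $M_j$, $j\ge-1$, be the B-splines of Section 3.3, normalized to unit integral.

**Lemma 6.** Let $L\ge2$ and $n\ge2Lp$. Let $\mathcal V$ be the span of those $M_j$, $j\geq-1$, that are supported in $[0,Lp]$. Write $\|\mu\|_{\mathcal V}$ for the $L^2$ operator norm of $\mu\bullet$ on $\mathcal V$. Then every diagonal scaling satisfies
$$\kappa\ge c_L\,p^{-C}\|\delta-t\|_{\mathcal V}^2\qquad\text{for all }t\in[0,1].$$

*Proof.* For $u\in\mathcal V$, let $w_u\in W$ have the trace $u(x_1)N(x_2)$ on one side of $\Gamma$ and vanish elsewhere. For $d=2$, omit $N$. Then
$$c\,p^{-1}\|u\|^2\|N\|^2\le\operatorname{dist}_S(w_u,\widehat W)^2\le|w_u|_S^2\le Cp^4\|u\|^2\|N\|^2. \tag{16}$$
The upper bound follows by extension with $\eta$ and (3). For the lower bound, apply the trace and Friedrichs inequalities to $U^{(k)}-U^{(l)}$ on the squares $(0,2Lp)^2$ in the variables $(x_1,y)$. This function vanishes on half of their base. Moreover, $P_Dw_u$ consists of $w_{\delta\bullet u}$ on one side and $-w_{(1-\delta)\bullet u}$ on the other.

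Given $u$, choose $a$ with $|a|\le C\sqrt p\,\|u\|$ such that $w_{u-aM_0}$ has zero average. Then (5), (16) and $\lambda_{\max}\ge1$ give $\|\delta\bullet u\|^2\le Cp^C\lambda_{\max}\|u\|^2$.

Next take $u=M_0-aM_1$ with zero average, so that $a\sim1$. Testing with $x_1-(p+1)/2$ shows that $\|u\|\ge cp^{-3/2}$. Since $\|\delta\bullet u\|$ and $\|(1-\delta)\bullet u\|$ are at most $C$, (5) and (16) give $\lambda_{\min}\le Cp^C$. ∎

Put $m=p+1$ and $z=e^{-i\xi}$. The divided difference definition of B-splines gives the Fourier transforms
$$\hat M_j=z^j\Big(\frac{1-z}{i\xi}\Big)^m\ \ (j\ge0),\qquad\hat M_{-1}=\frac{m\,G_p}{(i\xi)^m},\qquad G_k=\int_0^{i\xi}(1-e^{-t})^k\,dt. \tag{17}$$
Let $\nabla^kM_0=\sum_j(-1)^j\binom kjM_j$. Since $G_k-G_{k+1}=(1-z)^{k+1}/(k+1)$,
$$M_{-1}=\sum_{k<s}\frac m{m+k}\nabla^kM_0+R_s,\qquad\hat R_s=\frac{m\,G_{p+s}}{(i\xi)^m}. \tag{18}$$

With $\omega(\xi)=2\sin(\min(|\xi|,\pi)/2)$ we have $|G_k|\le|\xi|\omega^k$. Hence $|\widehat{\nabla^kM_0}|$ and $|\hat R_k|/m$ are both at most $\omega^k(\omega/|\xi|)^p$. For $|\xi|\ge2^{-8}$, the quotient $\omega/|\xi|$ is bounded by a constant less than one, and also by $2/|\xi|$. Splitting the integrals at $|\xi|=2^{-8}$, we find an absolute constant $c_1\in(0,\frac12]$ such that, with $s=\lfloor c_1p\rfloor$,
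$$\|\nabla^kM_0\|\le C2^{-8k}\quad(k\le s),\qquad\|R_s\|\le Cp\,2^{-8s}. \tag{19}$$

### 5.2 Proof of the rigidity theorem

We may assume that $p$ is large. Take $L=2$, $\mu_j=\delta_j-\delta_{-1}$ and $\mathsf K=\|\mu\|_{\mathcal V}$. Let $J=\lfloor\varepsilon p\rfloor$, where $\varepsilon\le c_1/4$ will be fixed below.

**Step 1: the differences of $\mu$ decay.** Put $D_k=\sum_j(-1)^j\binom kj\mu_j$ and $e_k(j)=(-1)^k\binom jk$. Then $\mu_j=\sum_kD_ke_k(j)$ for $j\ge0$. Since $D_k=\int\mu\bullet\nabla^kM_0$, (19) gives
$$|D_k|\le C\sqrt p\,\mathsf K\,2^{-8k}\qquad(k<s). \tag{20}$$

**Step 2: the relation (18) almost survives multiplication by $\mu$.** Define
$$\mathcal Lf=\sum_{k<s}\frac m{m+k}\sum_j(-1)^j\binom kjf(j),\qquad f_l(j)=\frac{(m+j)_l}{(m)_l}.$$
For $|w|=\varepsilon$ and $\zeta=-\log(1-w)$, formula (17) gives
$$\int(\zeta/w)^m(1-w)^{-x}M_j(x)\,dx=(1-w)^{-m-j}\qquad(j\ge0).$$
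On $[0,2p]$, the factor in front of $M_j$ has modulus at most $e^{8\varepsilon p}$. Comparing the coefficients of $w^l$ and using Cauchy's estimate, we obtain for $l\le J$ functions $\psi_l$ with
$$\int\psi_lM_j=f_l(j)\quad(0\le j<s),\qquad|\psi_l|\le(e^8/\varepsilon)^{\varepsilon p}\ \text{ on }[0,2p].$$
Because $\mu_{-1}=0$, (18) implies $\mathcal L(\mu f_l)=-\int\psi_l\,(\mu\bullet R_s)$. Therefore
$$|\mathcal L(\mu f_l)|\le Cp^{3/2}\mathsf K\,2^{-8s}(e^8/\varepsilon)^{\varepsilon p}. \tag{21}$$

**Step 3: a Cauchy matrix appears.** We have
$$\mathcal L(e_kf_l)=\frac m{m+k+l}\qquad(k+l<s).$$
This is clear for $l=0$. It follows by induction from
$$(m+l)e_kf_{l+1}=(m+l+k)e_kf_l-(k+1)e_{k+1}f_l.$$
For $s-J\le k<s$ we use the crude bound $|\mathcal L(e_kf_l)|\le8^s$ instead. Since $s-J\ge s/2$, (20) and (21) give
$$S_l:=\sum_{k<s-J}\frac{D_k}{m+k+l},\qquad|S_l|\le C\sqrt p\,\mathsf K\,2^{-s}(e^8/\varepsilon)^{\varepsilon p}\qquad(0\le l\le J).$$

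**Step 4: inversion.** For $0\le\nu\le J$, consider the partial fraction expansion
$$\Psi(k)=\prod_{0\le i\le J,\ i\ne\nu}\frac{k-i}{\nu-i}\ \prod_{l=0}^J\frac{m+\nu+l}{m+k+l}=\sum_{l=0}^J\frac{x_l}{m+k+l}.$$
We have $\Psi(\nu)=1$ and $\Psi(k)=0$ for the other integers $k\in[0,J]$. For $k>J$,
$$|\Psi(k)|\le\binom k\nu\binom{k-\nu-1}{J-\nu}\le4^k.$$
The residues satisfy
$$|x_l|\le(2p)^{2J+1}4^J/J!^2\le2p\,(4e/\varepsilon)^{2\varepsilon p}.$$
Now $\sum_lx_lS_l=D_\nu+\sum_{J<k<s-J}\Psi(k)D_k$. Together with (20), this yields
$$|D_\nu|\le Cp^{5/2}\mathsf K\Big(2^{-s}(16e^{10}/\varepsilon^3)^{\varepsilon p}+2^{-6J}\Big).$$

Fix $\varepsilon$ so small that $(128e^{10}/\varepsilon^3)^\varepsilon\le2^{c_1}$. Then $|D_\nu|\le Cp^{5/2}\mathsf K\,8^{-J}$, and hence
$$|\mu_j|\le Cp^{5/2}\mathsf K\,4^{-J}\qquad(0\le j\le J).$$
Lemma 6 gives Theorem 2 with $c_0=\varepsilon$. ∎

### 5.3 Condition number estimate: lower bound

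The lower bound of Theorem 3 follows from Theorem 2 and the next lemma.

**Lemma 7.** Let $\Gamma$ be unbalanced at a corner. For a suitable row, all large $p$ and all $n\ge C_0p$, the stiffness weights satisfy
$$\max_{0\le j\le7}|\delta_j-\delta_{-1}|\ge p^{-8}.$$

*Proof.* Place the corner at the origin. Number the variables so that $A_{11}/A_{dd}$ differs between the two patches there. For $d=3$, take $N=M_0$. Suppose that the claim fails along a sequence $p\to\infty$ with $n\ge C_0p$, where $C_0$ is fixed in (ii) below.

*(i) Asymptotics of the B-splines.* Let $t_*=-1+1/(p+2)$ and $M=M_0(\cdot-t_*)$. Put $x_*=t_*+m/2$, $\varsigma^2=m/12$, and $\tilde v(s)=\varsigma v(x_*+\varsigma s)$. By (17), $\tilde M$ converges in $H^1(\mathbb R)$ to the standard Gaussian density $g$. In particular $\|M_0'\|^2\le Cp^{-1}\|M_0\|^2$.

Let $t$ be a random variable with density $mt^p$ on $[0,1]$. For $|\xi|\le\frac12$, letting $s\to\infty$ in (18) gives
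$$\hat M_{-1}=\hat M_0\,\mathbb E\frac1{1-t(1-z)}=\hat M_0\,\bar z\;\mathbb E\frac1{1-(1-t)(1-\bar z)}.$$
Since $\mathbb E(1-t)=1/(p+2)$ and $\mathbb E(1-t)^2=O(p^{-2})$,
$$\hat M_{-1}-\hat M=\hat M\Big(\frac{\xi^2}{2(p+2)}+O\Big(\frac{|\xi|^3}p+\frac{\xi^2}{p^2}\Big)\Big).$$
For $|\xi|\ge\frac12$, both transforms are bounded by $m(\omega/|\xi|)^p$ and contribute an exponentially small amount. Hence
$$2p\varsigma^2(\tilde M_{-1}-\tilde M)\to-g''\quad\text{in }H^1(\mathbb R). \tag{22}$$

By (17), $M_0$ is the density of a sum of $m$ independent uniform variables, and $M_{-1}$ is the density of $t$ times an independent sum of $p$ such variables. So $\tilde M$ and $\tilde M_{-1}$ have uniformly bounded moments of every order. They are also uniformly bounded, by their convergence in $H^1$.

*(ii) A quadratic form that almost vanishes.* Multiply (6) by $p^2$ and, if $d=3$, integrate over $x_2$ and divide by $\|N\|^2$. Take $1-\delta_{-1}$ times the resulting form of patch $l$, minus $\delta_{-1}$ times that of patch $k$. This gives
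$$\mathfrak q(v)=\int(av'^2+bv^2),\qquad|a^{(i)}|\le C_in^{-i},\qquad|b^{(i)}|\le C_ip^2n^{-i}.$$
By the definition of the weights and our supposition,
$$\mathfrak q(M_{-1})=0,\qquad|\mathfrak q(M_j)|\le Cp^{-6}\|M_0\|^2\quad(0\le j\le7).$$

By (7), $\delta_{-1}=\Phi_0+O(p/n+1/p)$ with $\Phi_0=\Phi(0,0)$. On $[-1,2p]$ we therefore have
$$a=(1-\Phi_0)A_{11}^{(l)}(0)-\Phi_0A_{11}^{(k)}(0)+O(p/n+1/p).$$
The leading term is not zero, by unbalancedness. For $C_0$ large enough we may pass to a subsequence with $a(x_*)\to a_*\ne0$.

The function $\mathcal E(t)=\mathfrak q(M_0(\cdot-t))/\|M_0\|^2$ is $O(p^{-6})$ at $t=0,\dots,7$. Its eighth derivative is $O(p^2n^{-8})=O(p^{-6})$. Polynomial interpolation gives
$$|\mathcal E^{(i)}(t_*)|\le Cp^{-6}\qquad(0\le i\le7). \tag{23}$$

*(iii) The limit of the form.* Put $\mathsf a(s)=a(x_*+\varsigma s)$ and $\mathsf b(s)=\varsigma^2b(x_*+\varsigma s)$, so that $\varsigma^3\mathfrak q(v)=\int(\mathsf a\tilde v'^2+\mathsf b\tilde v^2)$. By (23),
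$$\int\big(\mathsf a^{(i)}\tilde M'^2+\mathsf b^{(i)}\tilde M^2\big)=O(\varsigma^{2+i}p^{-6})\to0\qquad(0\le i\le7).$$
Here $\mathsf a\to a_*$ boundedly and locally uniformly, $\mathsf a^{(i)}\to0$ uniformly for $i\ge1$, and $|\mathsf b^{(8)}|\le C/p$.

Expand $\mathsf b$ at $0$ to degree $7$. The relations for $i=7,6,\dots,1$ show, one after the other, that $\mathsf b^{(i)}(0)\to0$. The relation for $i=0$ gives $\mathsf b(0)\to-a_*\|g'\|^2/\|g\|^2=-a_*/2$. Thus $|\mathsf b+a_*/2|\le o(1)(1+s^8)$ on the supports of $\tilde M$ and $\tilde M_{-1}$.

Write $\mathfrak q(M_{-1})-\mathfrak q(M)$ as the associated bilinear form applied to $M_{-1}+M$ and $M_{-1}-M$. By (22) and the moment bounds,
$$2p\varsigma^5\big(\mathfrak q(M_{-1})-\mathfrak q(M)\big)\to2a_*\|g''\|^2-a_*\|g'\|^2=a_*\|g\|^2\ne0.$$
But $\mathfrak q(M_{-1})=0$, and by (23) the left-hand side is $O(p\varsigma^4p^{-6})=O(p^{-3})$. This is a contradiction. ∎

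### 5.4 Condition number estimate: upper bound

As in [1,5], we compare splines with their control nets. Let $\mathcal IU$ be the piecewise multilinear interpolant of the coefficients of $U$ on the integer grid of $[0,\bar n]^d$, where $\bar n=n+p-1$. The $L^2$ condition number of the normalized B-spline basis is at most $C^p$ [3]. Together with the derivative formula, this shows that $U$ and $\mathcal IU$ have equivalent $L^2$ norms and equivalent $H^1$ seminorms, up to factors $C^p$.

For a multilinear finite element function $V$, put $|||V|||^2=|V|_1^2+\bar n^{-2}\|V\|^2$. We use two standard estimates [15, Chapters 4 and 5].

1. The square of a nodal value ($d=2$), or the sum of these squares along a grid line ($d=3$), is at most $C(1+\log\bar n)|||V|||^2$.
2. Keep the values of $V$ at the interior nodes of one side, and set all other boundary values to zero. These data have a finite element extension with energy at most $C(1+\log\bar n)^2|||V|||^2$.

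We verify the hypothesis of Lemma 1. By ellipticity, $\mu=\delta^{(l)}/\theta_l$ is bounded.

Let $E$ be an interface. The Poincaré inequality gives $|||\mathcal IU|||^2\le C^p$. The basis functions on $E$ whose tangential knots are all simple are translates of one another. On their indices, $\log K_{ii}^{(k)}$ is therefore Lipschitz with constant $C/n$, and so is $\mu$. Extend $\mu$ from these indices to a bounded function $\mu^0$ on the whole grid with Lipschitz constant $C/n$. If there are no such indices, take $\mu^0=0$.

Multiplication of nodal values by $\mu^0$ increases $|||\cdot|||$ by a factor of at most $Cp$, so estimate 2 applies to this part. The remainder $\mu-\mu^0$ is bounded and is supported on at most $Cp$ nodes ($d=2$) or grid lines ($d=3$) of $E$. We extend this part by zero and use estimate 1.

For an edge in 3D, we extend by zero, and use (4) and estimate 1 for $U-\bar U$. In all cases $\mathcal K\le C^p(1+\log n)^2$. This completes the proof of Theorem 3. ∎

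## 6 Examples

### 6.1 Two boxes

Let $\alpha=1$, and let $\Omega$ consist of $(0,1)^{d-1}\times(0,h_1)$ and $(0,1)^{d-1}\times(-h_2,0)$ with $h_1\ne h_2$, both parametrized affinely. Then $A^{(k)}=\operatorname{diag}(h_k,\dots,h_k,1/h_k)$, and $\Phi$ is a strictly monotone and strictly convex or concave function of $\sum_\nu s_\nu$. The interface is thus $r$-unbalanced everywhere, for every $r\ge1$, and all lower bounds of Theorems 1 and 3 apply.

With the constant weights $\frac12$, on the other hand, $\kappa\le C$ for all $p$, $r$ and $n$. Indeed, $\pm\frac12(U^{(1)}-U^{(2)})$ is then an admissible extension of $P_Dw$. The growth is caused by the scaling alone.

### 6.2 An explicit exponential rate

The constant $c_0$ produced by our proof is very small. For affine patches a direct argument gives more.

**Proposition 1.** Let $r=p-1\ge1$, and let an unbalanced interface separate two affine patches. For every $\Lambda<(\pi/e)^2\approx1.336$, stiffness scaling has $\kappa\ge c_\Lambda\Lambda^p$ for $n\ge C_\Lambda p$.

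*Proof.* All uniform B-splines in a row now have the same weight $\delta_0$. By Lemma 7, $|\delta_{-1}-\delta_0|\ge p^{-8}$ for large $p$.

We use Szegő's construction from prediction theory. The outer function on the unit disc with boundary modulus $|\xi|/|1-e^{i\xi}|$, $|\xi|\le\pi$, is continuous up to the boundary and equals $\pi/e$ at the origin. Approximate it by Fejér means, multiply by $1-z$, and normalize. For each $\vartheta>e/\pi$ this gives a real polynomial $P$ with $P(0)=1$ and $|P(e^{-i\xi})|\le\vartheta\min(|\xi|,\pi)$.

Define $u$ by
$$\hat u=m(i\xi)^{-m}\int_0^{i\xi}P(e^{-t})^p\,dt.$$
The integral differs from $G_p$ by a polynomial in $z$ that is divisible by $(1-z)^m$. By (17), $u-M_{-1}$ is therefore a combination of the $M_j$ with $0\le j\le p\deg P$. Thus
$$(\delta-\delta_0)\bullet u=(\delta_{-1}-\delta_0)M_{-1},\qquad\|M_{-1}\|\ge p^{-1/2},\qquad\|u\|\le Cp\,\vartheta^p.$$
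Lemma 6 completes the proof. ∎

## 7 Conclusions

On analytic patches with uniform meshes, one unbalanced interface is enough to destroy the robustness of stiffness scaling, in the sense of Definition 1 and Theorems 1 and 3. At fixed smoothness $r\ge1$ and $p\ge2r+4$, the sharp orders are $p^{2r}+H/h$ in 2D and $p^{4r+1}+H/h$ in 3D. At maximal smoothness the condition number is polylogarithmic in $H/h$, but exponential in $p$ once $H/h\ge C_0p$. The passage to a representative weight in [5] is therefore essential and not just a convenience of the proof. Theorem 2 shows that, for maximally smooth splines, a degree-robust scaling must be either non-diagonal or almost constant on the indicated block of indices.

These results are asymptotic. We have not estimated the constants in the lower bounds or carried out experiments, and the results do not conflict with the small condition numbers reported in [5] for $p\le10$. We have not treated $C^0$ splines inside the patches, intermediate smoothness that grows with $p$, or non-uniform meshes. The exact base of the exponential growth also remains open.

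## References

1. L. Beirão da Veiga, D. Cho, L. F. Pavarino, S. Scacchi. BDDC preconditioners for isogeometric analysis. *Math. Models Methods Appl. Sci.* 23 (2013).
2. L. Beirão da Veiga, L. F. Pavarino, S. Scacchi, O. B. Widlund, S. Zampini. Isogeometric BDDC preconditioners with deluxe scaling. *SIAM J. Sci. Comput.* 36 (2014).
3. C. de Boor. Splines as linear combinations of B-splines. A survey. In *Approximation Theory II*, Academic Press, 1976.
4. M. Crouzeix, C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38 (2017). arXiv:1702.00668.
5. C. Hofer, U. Langer. Dual-primal isogeometric tearing and interconnecting solvers for large-scale systems of multipatch continuous Galerkin IgA equations. arXiv:1511.07183.
6. C. Hofer, U. Langer. Dual-primal isogeometric tearing and interconnecting solvers for multipatch dG-IgA equations. arXiv:1601.01808.
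7. T. J. R. Hughes, J. A. Cottrell, Y. Bazilevs. Isogeometric analysis: CAD, finite elements, NURBS, exact geometry and mesh refinement. *Comput. Methods Appl. Mech. Engrg.* 194 (2005).
8. A. Klawonn, O. Rheinbach, O. B. Widlund. An analysis of a FETI-DP algorithm on irregular subdomains in the plane. *SIAM J. Numer. Anal.* 46 (2008).
9. S. K. Kleiss, C. Pechstein, B. Jüttler, S. Tomar. IETI – Isogeometric tearing and interconnecting. *Comput. Methods Appl. Mech. Engrg.* 247–248 (2012).
10. J. Mandel, C. R. Dohrmann, R. Tezaur. An algebraic theory for primal and dual substructuring methods by constraints. *Appl. Numer. Math.* 54 (2005).
11. C. Pechstein. *Finite and Boundary Element Tearing and Interconnecting Solvers for Multiscale Problems.* Springer, 2013.
12. D. J. Rixen, C. Farhat. A simple and efficient extension of a class of substructure based preconditioners to heterogeneous structural mechanics problems. *Internat. J. Numer. Methods Engrg.* 44 (1999).
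13. R. Schneckenleitner, S. Takacs. Condition number bounds for IETI-DP methods that are explicit in $h$ and $p$. *Math. Models Methods Appl. Sci.* 30 (2020). arXiv:1912.07909.
14. C. Schwab. *$p$- and $hp$-Finite Element Methods.* Oxford University Press, 1998.
15. A. Toselli, O. B. Widlund. *Domain Decomposition Methods – Algorithms and Theory.* Springer, 2005.
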